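# HOW MANY EXAMPLES MUST EXCHANGE ERRORS? VIRTUAL-TRANSITION TRAINING AND WHITNEY'S FINITENESS NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Virtual-transition temporal-difference (TD) learning trains a dynamics model by letting two examples share their residuals. Its theory concerns noisy targets, whereas simulator data are usually noise-free. We determine what residual sharing can do for optimization on noise-free data, and how many examples must take part. For models whose parameter norm is a Sobolev norm, including Matérn models of every non-integer smoothness, there is a sharp threshold $k_\star$. With groups of $k_\star$ examples, every dataset admits a label-independent sampling rule that halves the error in a constant number of epochs, however ill-conditioned the data are. With smaller groups, no method with bounded steps has a dataset-independent convergence rate. The threshold equals the finiteness number of Whitney's extension problem. For Matérn-3/2 models and infinitely wide ReLU networks with a trained output layer, it is exactly $3\cdot2^{d-1}$ in input dimension $d$. Suitable groups can be listed in $O(n\log n)$ operations. For learned dynamics, coupling improves the worst-case error after $t$ updates from order $t^{-\nu/(2\nu+d)}$ to $t^{-\nu/d}$ up to logarithms, where $\nu$ is the smoothness.

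## 1 INTRODUCTION

Learned dynamics models are often trained on simulated trajectories. Such data have accurate targets and unfavorable geometry. Successive states are close, they lie near curves, and different trajectories may approach the same attractor. The Gram matrix of a smooth model is then nearly singular, and gradient descent is slow.

Anonymous (2027), building on Pan et al. (2025), propose treating the exchange of errors between examples as a design choice. Their *virtual transitions* pair examples that need not be physically consecutive. They show that a pairing is statistically efficient when the induced weighting is close to the inverse covariance of the target noise. When the targets are exact and the model can fit them, the choice of pairing does not change the fitted predictor. It can still change the cost of reaching that predictor.

We ask whether exchanging errors within small groups can remove the effect of data geometry on this cost, and how large the groups must be. Counting equations suggests an answer. For a once-differentiable model on $\mathbb R^d$, a group of $d+2$ examples can cancel the affine part of the residual. This count turns out to be exponentially too small. We make three contributions.

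First, we identify the critical group size for every non-integer smoothness and every dimension. It is the *finiteness number* of Whitney's problem: the number of points that must be inspected together to decide whether scattered data extend to a smooth function of controlled norm. At this size, $O(n)$ updates halve the error on every dataset. Below it, the number of updates is unbounded even for fixed $n$.

Second, we construct the groups from the inputs in $O(n\log n)$ operations. This gives a nearly quadratic solver for smooth Matérn interpolation on arbitrary points, with no dependence on separation or condition number.

Third, we derive rollout guarantees in terms of the number of updates, with an exponent that supervised stochastic gradient descent (SGD) does not attain.

## 2 Background and related work

### 2.1 Residual coupling and ill-conditioned training

**Coupled objectives.** Pan et al. (2025) and Anonymous (2027) relate TD on training examples to generalized least squares. Cornacchia et al. (2026) use a TD loss to learn juntas from random walks. Sobolev losses alter the spectral bias of gradient descent (Lu et al., 2022; Yu et al., 2023). These works do not give rates that are uniform over datasets.

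**Randomized projections.** Our update is a block Kaczmarz step (Needell & Tropp, 2014; Gower & Richtárik, 2015). Beatson et al. (2000) use such projections for radial basis functions. General convergence bounds depend on an averaged condition number, as do the recent solvers of Dereziński & Yang (2024) and Dereziński & Sidford (2025). For neural kernels, conditioning deteriorates as inputs approach one another (Karhadkar et al., 2024).

**Local preconditioners.** Combining a few nearby residuals to precondition a kernel system goes back to Dyn et al. (1986). Stein et al. (2012) prove bounded condition numbers on regular grids and, for certain kernels, at irregular points on a line. Schäfer et al. (2021) analyze the approximation of Vecchia (1988) with groups of polylogarithmic size, assuming homogeneously spaced points. We allow arbitrary points, use groups of constant size, and determine the smallest size that works.

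### 2.2 Whitney's extension problem

Fix $\nu=m+\alpha$, where $m\ge0$ is an integer and $0<\alpha<1$. For $F:\mathbb R^d\to\mathbb R^q$, define

$$\|F\|_{C^\nu}=\max\Big\{\max_{|\beta|\le m}\sup_x|\partial^\beta F(x)|,\ \max_{|\beta|=m}\sup_{x\ne y}\frac{|\partial^\beta F(x)-\partial^\beta F(y)|}{|x-y|^\alpha}\Big\},$$

where $|\cdot|$ is the Euclidean norm. For data $v$ on a finite set $T$, let $\|v\|_{C^\nu(T)}$ be the infimum of $\|F\|_{C^\nu}$ over all $F$ that agree with $v$ on $T$. The *jet* $J_xF$ is the Taylor polynomial of degree $m$ at $x$.

We use three published results for scalar data. Their constants depend only on $d$ and $\nu$.

**(W1) Extension of jets** (Whitney, 1934; Stein, 1970, Chapter VI). Let $(P_x)_{x\in T}$ be polynomials of degree at most $m$. Suppose that $|\partial^\beta P_x(x)|\le1$ and $|\partial^\beta(P_x-P_y)(x)|\le|x-y|^{\nu-|\beta|}$ for all $x,y\in T$ and $|\beta|\le m$. Then some $F$ with $\|F\|_{C^\nu}\le C$ has $J_xF=P_x$ on $T$.

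**(W2) Finiteness principle** (Fefferman, 2005). There are $k$ and $C$ such that, for every finite $X\subset\mathbb R^d$ and every $v:X\to\mathbb R$,

$$\|v\|_{C^\nu(X)}\le C\max_{T\subset X,\ |T|\le k}\|v\|_{C^\nu(T)}.\tag{1}$$

The least such $k$ is the **finiteness number** $k_\star=k_\star(d,\nu)$. It is at most $2^{\binom{m+d}{d}}$ (Shvartsman, 2008). For $m=1$ it equals $3\cdot2^{d-1}$ (Brudnyi & Shvartsman, 2001).

**(W3) Linear extension** (Fefferman, 2009a). For every finite $X$ there is a linear map $v\mapsto F$ with $F=v$ on $X$ and $\|F\|_{C^\nu}\le C\|v\|_{C^\nu(X)}$.

These results concern a supremum norm, while gradient descent works in a Hilbert norm. The distinction matters: for Sobolev norms, uniformly bounded extension operators cannot always be built from boundedly many data values at each point (Fefferman et al., 2014). We show that optimization needs only a one-sided comparison, which does carry over.

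## 3 Virtual transitions on groups of examples

Let $X=\{x_1,\dots,x_n\}$ be distinct points of $\Omega=[0,1]^d$, with targets $y_i\in\mathbb R^q$. The predictor is $f(x)=W\phi(x)$, with kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$. We identify each output with an element of the reproducing kernel Hilbert space $\mathcal H$. The norm $\|f\|$ of $\mathcal H^q$ is then the parameter norm. Training starts at $f_0=0$, and $f_\star$ denotes the minimum-norm interpolant.

Write $e_i=f(x_i)-y_i$. For a group $T\subset X$ with Gram matrix $K_T$, factor $K_T^{-1}=D_T(I-P_T)$, where $D_T$ is diagonal and $P_T$ has zero diagonal. Each member of the group receives the TD target

$$\tilde y_i=y_i+\sum_{j\in T}(P_T)_{ij}\,\mathrm{sg}[e_j],$$

where $\mathrm{sg}$ stops gradients. A unit gradient step on $\frac12\sum_{i\in T}(D_T)_{ii}|f(x_i)-\tilde y_i|^2$ gives

$$f\ \leftarrow\ f-\sum_{i,j\in T}K(\cdot,x_i)\,(K_T^{-1})_{ij}\,e_j.\tag{2}$$

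For a pair and a kernel with unit diagonal, this is the update of Anonymous (2027) applied in both directions. The discount is $\gamma=K(x_i,x_j)$, the step size is $1/(1-\gamma^2)$, and the target network has no lag. In larger groups the entries of $P_T$ may be negative.

Let $\mathcal V_T=\operatorname{span}\{K(\cdot,x):x\in T\}$, and let $\Pi_T$ project each output orthogonally onto $\mathcal V_T$. Write $\|v\|_{\mathcal H(T)}^2=\operatorname{tr}(v_T^\top K_T^{-1}v_T)$ for the least squared norm of an interpolant of $v$ on $T$. Update (2) subtracts $\Pi_T(f-f_\star)$. Consequently,

$$\|f_t-f_\star\|=\|e\|_{\mathcal H(X)},\qquad \|f_{t+1}-f_\star\|^2=\|f_t-f_\star\|^2-\|e\|_{\mathcal H(T)}^2,\tag{3}$$

where $e$ is the residual at step $t$. Every step has length at most $\|f_\star\|$.

Our lower bound covers a much larger class. A **$k$-example method** is any procedure in which each increment $f_{t+1}-f_t$ lies in $\mathcal V_T$ for some $|T|\le k$. The group and the coefficients may depend on all the data and the whole history. This includes minibatch SGD and semi-gradient TD with any pairing and any target network.

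## 4 Optimization efficiency and rollout error

### 4.1 The critical group size

**Assumption 4.1 (Sobolev model).** The space $\mathcal H$ is the restriction to $\Omega$ of $H^s(\mathbb R^d)$, with an equivalent norm, where $s=\nu+d/2$ and $\nu>0$ is not an integer.

The assumption holds for the Matérn kernel of smoothness $\nu$. It also holds, with $\nu=r+\frac12$, for an infinitely wide network with activation $\mathrm{ReLU}^r$, uniformly distributed hidden directions and biases, and a trained output layer (Bach, 2023).

Throughout, $c$ and $C$ denote positive constants that depend only on $d$, $\nu$, the kernel and the group size. They do not depend on $n$, $q$, the inputs or the targets.

**Theorem 4.2 (Sharp threshold).** *Under Assumption 4.1, the following hold.*

*(a) For every $X$ there is a distribution $\pi$ on groups of at most $k_\star$ examples such that, for all $q$ and all targets, update (2) with independent groups drawn from $\pi$ satisfies*

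$$\mathbb E\|f_t-f_\star\|^2\le\Big(1-\frac1{Cn}\Big)^t\|f_\star\|^2.\tag{4}$$

*(b) Let $k<k_\star$. For every $n\ge k_\star$ and $\eta>0$ there are $n$ examples with scalar targets and $\|f_\star\|=1$ on which every $k$-example method satisfies*

$$\|f_t-f_\star\|\ge1-\eta\sum_{j<t}\|f_{j+1}-f_j\|.\tag{5}$$

*In particular, steps of length at most $\Lambda$ cannot halve the error in fewer than $1/(2\Lambda\eta)$ updates.*

Some restriction on step length is necessary in (b), since a method that knows the solution can write it down one coefficient at a time. Remark B.1 shows that, for fixed symmetric rules, the slowdown is also visible in the training residuals. The order $1/n$ in (4) is optimal for any $\pi$, because $\mathbb E\,\Pi_T$ has trace at most $k_\star$ on an $n$-dimensional space.

**Corollary 4.3 (Size of the threshold).** *For $1<\nu<2$, the critical group size is exactly $3\cdot2^{d-1}$. In general,*

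$$(m+2)(m+1)^{d-1}\le k_\star\le2^{\binom{m+d}{d}}.$$

*Moreover, let $n=(m+2)(m+1)^{d-1}$ and $k<n$. For all small $\delta$, (5) holds with $\eta=\delta^{c}$ on some dataset whose $n$ inputs are at least $\delta$ apart.*

A Matérn-3/2 model therefore needs groups of six examples in the plane and twelve in three dimensions. Pairs suffice only for $\nu<1$. For every $\nu>1$, some datasets in dimension $O(\log n)$ require all $n$ examples in one group.

The positive result rests on the following inequality, which says that some small group always sees a $1/(Cn)$ share of the squared error.

**Theorem 4.4 (Hilbert-norm finiteness inequality).** *Under Assumption 4.1, for every $X$, every $q$ and every $v:X\to\mathbb R^q$,*

$$\|v\|^2_{\mathcal H(X)}\le Cn\max_{T\subset X,\ |T|\le k_\star}\|v\|^2_{\mathcal H(T)}.\tag{6}$$

The proof shows that a Hölder function agrees on any $n$ points with a sum of $O(n)$ nearly orthogonal bumps. Because (6) is uniform in $q$, a minimax argument then produces one distribution that works for all targets.

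In matrix form, the mean weighting $S=\sum_T\pi_TK_T^{-1}$, with each block padded by zeros, satisfies $K_X^{-1}\preceq CnS$ and $\operatorname{tr}(SK_X)\le k_\star$. The inverse Gram matrix thus plays the role that the inverse noise covariance plays in Anonymous (2027).

### 4.2 Choosing the groups

We count exact arithmetic operations. Evaluating $K$, the Matérn kernel or one of its derivatives costs one operation. The iterated logarithm is denoted by $\log^*$.

**Theorem 4.5 (Explicit groups).** *Under Assumption 4.1, fix $k\ge k_\star$. From the inputs alone, one can compute in $O(n\log n)$ operations a list of $O(n\log^*n)$ groups of size at most $k$ such that:*

1. *some distribution supported on the list satisfies (4);*
2. *always choosing the listed group with the largest $\|e\|_{\mathcal H(T)}$ satisfies (4) deterministically.*

*The second rule reaches $\|f_t-f_\star\|\le\varepsilon\|f_\star\|$ in $O(qn^2\log^*n\,\log(1/\varepsilon))$ operations, for $\varepsilon\le1/2$.*

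### 4.3 Consequences for rollout prediction

Let $q=d$ and $y_i=\Psi(x_i)$, where the true dynamics $\Psi:\Omega\to\Omega$ is $L$-Lipschitz and belongs to $\mathcal H^d$. Suppose that every point of $\Omega$ is within distance $h$ of $X$. No separation is assumed. Let $z_\tau$ be the true state after $\tau$ steps from $z_0$. Let $\widehat z_\tau$ be the rollout of $f_t$, with each prediction projected onto $\Omega$.

**Corollary 4.6 (Error per update).** *Under either rule of Theorem 4.5,*

$$\mathbb E\sup_{z_0}|\widehat z_\tau-z_\tau|\le C\|\Psi\|\big(h^\nu+e^{-t/(Cn)}\big)\sum_{j<\tau}L^j.\tag{7}$$

*If $h=O(n^{-1/d})$, then $t=Cn\log n$ updates give error $O((t/\log t)^{-\nu/d})$ at each fixed horizon.*

*In contrast, fix any inputs, any sampling distribution and any step size at most $2/\sup_xK(x,x)$. For every $t\ge1$, there is a $\Psi$ with $\|\Psi\|\le C$ on which supervised SGD has expected uniform one-step error at least $c\,t^{-\nu/(2\nu+d)}$.*

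For a Matérn-5/2 model in the plane, the two exponents are $5/4$ and $5/14$.

## 5 Conclusion

On noise-free data, exchanging errors within small groups can make the number of training epochs independent of the dataset. The smallest group size that achieves this is Whitney's finiteness number.

**Limitations and future directions.** The results concern models that are linear in their parameters. The constants grow quickly with $d$, so the positive results suit low-dimensional states or local stencils. The threshold is a worst-case quantity, and regular data may need smaller groups. The greedy rule examines all residuals at each step. The sampled rule does not, but we obtain its distribution only as the solution of a semidefinite program. Integer smoothness, finite-precision behavior and feature learning remain open.

## Reproducibility statement

This paper reports no experiments. The appendices prove all results from (W1)–(W3), standard Sobolev theory, and two further published results stated where they are used.

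## AI use statement

This manuscript, including its proofs, was written by an AI system.

---

The appendices are arranged as follows.

1. Appendix A proves Theorems 4.4 and 4.2(a).
2. Appendix B proves Theorem 4.2(b) and Corollary 4.3.
3. Appendix C proves Theorem 4.5.
4. Appendix D proves Corollary 4.6.

Throughout, $\chi$ is a smooth cutoff with values in $[0,1]$, equal to one for $|x|\le1$ and to zero for $|x|\ge2$.

## A Convergence at the critical group size

### A.1 Sobolev interpolation of Hölder data

Since $\nu$ is not an integer, $H^s(\mathbb R^d)$ embeds in $C^\nu$. Hence, for every finite $T\subset\Omega$,

$$\|v\|_{C^\nu(T)}\le C\|v\|_{\mathcal H(T)}.\tag{8}$$

The next lemma reverses this inequality at the cost of a factor $\sqrt{|T|}$. Its counting step is the one underlying well-separated pair decompositions (Callahan & Kosaraju, 1995).

**Lemma A.1.** *Let $X\subset\mathbb R^d$ have $n$ points, and let $F:\mathbb R^d\to\mathbb R^q$ satisfy $\|F\|_{C^\nu}\le1$. There is a function $G$ with $G=F$ on $X$ and $\|G\|_{H^s}^2\le Cn$, where $C$ depends only on $d$ and $\nu$.*

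*Proof.* Set $r_j=2^{-j}$ and $M=\lceil2s\rceil\ge m+1$. Choose nested sets $X_0\subset X_1\subset\cdots\subset X$, with $X_j$ maximal among subsets whose pairwise distances are at least $r_j$. Every point of $X$ is at distance less than $r_j$ from $X_j$.

A *node* is a pair $(x,j)$ with $x\in X_j$. A *bump* at $(x,j)$ is an $\mathbb R^q$-valued $C^M$ function $\psi$, supported in $\{|y-x|\le2r_j\}$, with $|\partial^\beta\psi|\le r_j^{\nu-|\beta|}$ for $|\beta|\le M$. At each level these supports have bounded overlap.

**Decomposition into bumps.** Take a smooth compactly supported mollifier with integral one and vanishing moments of orders $1,\dots,m$. Let $A_jF$ be the mollification of $F$ at scale $r_j$. Put $F_0=A_0F$ and $F_j=A_jF-A_{j-1}F$. For $j\ge1$, the kernel of $A_j-A_{j-1}$ and all its derivatives annihilate polynomials of degree at most $m$. Taylor's theorem gives

$$F=\sum_{j\ge0}F_j,\qquad|\partial^\beta F_j|\le Cr_j^{\nu-|\beta|}\quad(|\beta|\le M).$$

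Order each $X_j$, write $\chi_{x,j}=\chi((\cdot-x)/r_j)$, and set $\theta_{x,j}=\chi_{x,j}\prod_{x'<x}(1-\chi_{x',j})$. These functions sum to one on $X$ at each level. On $X$, therefore, $F=\sum_{(x,j)}\theta_{x,j}F_j$, and each term is $C$ times a bump.

**Counting active nodes.** Let $b(x)=\min\{j:x\in X_j\}$. Call $(x,j)$ *active* if $j=b(x)$, or if some $y\in X$ satisfies $r_j/2<|y-x|\le4r_j$.

In the second case, choose $y'\in X_{j+1}$ with $|y-y'|<r_j/2$. Then $y'\ne x$ and $|x-y'|<5r_j$. If $j\ge3$, the points $x$ and $y'$ cannot both lie in $X_{j-3}$. Thus every active node has a point $z\in X$ with

$$|b(z)-j|\le2,\qquad|z-x|\le5r_j.$$

When $j\le2$ or $j=b(x)$, we may take $z=x$. By packing, each $z$ serves at most $C$ nodes. There are at most $Cn$ active nodes.

**Removing inactive nodes.** Let $\psi$ be a bump at an inactive node $(x,j)$. Let $j^-<j<j^+$ be the nearest levels at which $x$ is active, allowing $j^+=\infty$. Write $R=r_{j^-}$, $r=r_j$ and $\rho=r_{j^+}$, with $r_\infty=0$. Inactivity of the intermediate levels means that no $y\in X$ satisfies $\rho<|y-x|\le2R$. With $P=J_x\psi$, we obtain

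$$\psi=\chi_{x,j^-}P+\chi_{x,j^+}(\psi-P)\qquad\text{on }X,\tag{9}$$

where the last term is omitted if $j^+=\infty$. Indeed, both cutoffs equal one for $|y-x|\le\rho$, and all terms vanish for $|y-x|>2R$.

For $|\beta|\le M$, Leibniz's rule gives

$$|\partial^\beta(\chi_{x,j^-}P)|\le C\sum_{i=0}^mr^{\nu-i}R^{i-|\beta|}\le C(r/R)^\alpha R^{\nu-|\beta|}.$$

On $\{|y-x|\le2\rho\}$ we have $|\partial^\beta(\psi-P)|\le Cr^{\nu-m-1}\rho^{m+1-|\beta|}$. This follows from Taylor's theorem when $|\beta|\le m$, and from $\rho\le r$ otherwise. Hence

$$|\partial^\beta(\chi_{x,j^+}(\psi-P))|\le C(\rho/r)^{1-\alpha}\rho^{\nu-|\beta|}.$$

So (9) replaces $\psi$ by bumps at two active nodes, with coefficients $C2^{-\alpha(j-j^-)}$ and $C2^{-(1-\alpha)(j^+-j)}$. Because $0<\alpha<1$, the total coefficient arriving at any active node is at most $C$. It follows that $F$ agrees on $X$ with a function $G=\sum_jG_j$, where $G_j$ is $C$ times a sum of $n_j$ bumps at distinct nodes of level $j$, and $\sum_jn_j\le Cn$.

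**Summing the levels.** Bounded overlap gives $\|G_j\|_{L^2}\le C\sqrt{n_j}\,r_j^{s}$ and $\|G_j\|_{H^M}\le C\sqrt{n_j}\,r_j^{s-M}$. By interpolation, $\|G_j\|_{H^{2s}}\le C\sqrt{n_j}\,r_j^{-s}$. For $i\le j$,

$$|\langle G_i,G_j\rangle_{H^s}|\le\|G_i\|_{H^{2s}}\|G_j\|_{L^2}\le C\sqrt{n_in_j}\,2^{-s(j-i)}.$$

Summing yields $\|G\|_{H^s}^2\le C\sum_jn_j\le Cn$. All estimates use the Euclidean norm on $\mathbb R^q$, so no constant depends on $q$. □

### A.2 From norming families to convergence

Call a family $\mathcal T$ of subsets of $X$ *norming* if $\|v\|_{C^\nu(X)}\le C\max_{T\in\mathcal T}\|v\|_{C^\nu(T)}$ for all scalar $v$. By (1), the groups of size at most $k_\star$ are norming. The next proposition therefore proves Theorems 4.4 and 4.2(a).

**Proposition A.2.** *If $\mathcal T$ is norming, then for all $q$ and all $v:X\to\mathbb R^q$,*

$$\|v\|_{\mathcal H(X)}^2\le Cn\max_{T\in\mathcal T}\|v\|_{\mathcal H(T)}^2.\tag{10}$$

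*Both the greedy rule on $\mathcal T$ and some target-independent distribution on $\mathcal T$ satisfy (4).*

*Proof.* Normalize the maximum in (10) to one. For each unit vector $u\in\mathbb R^q$, the norming property and (8) give $\|u^\top v\|_{C^\nu(X)}\le C$. Apply the operator of (W3) to each coordinate of $v$, obtaining $F$. By linearity, $u^\top F$ is the extension of $u^\top v$. Hence

$$\|F\|_{C^\nu}=\sup_{|u|=1}\|u^\top F\|_{C^\nu}\le C.$$

Lemma A.1 proves (10). Together with (3), this proves the claim for the greedy rule.

Now let $Z$ be a positive semidefinite operator on $\mathcal V_X$ with trace one. Write $Z=\sum_{a=1}^ng_a\otimes g_a$, and let $v$ be the restriction of $(g_1,\dots,g_n)$ to $X$. Then $\|v\|_{\mathcal H(X)}^2=1$ and $\|v\|_{\mathcal H(T)}^2=\operatorname{tr}(\Pi_TZ)$. The minimax theorem and (10) with $q=n$ give, on $\mathcal V_X$,

$$\max_\pi\lambda_{\min}\Big(\sum_T\pi_T\Pi_T\Big)=\min_Z\max_{T\in\mathcal T}\operatorname{tr}(\Pi_TZ)\ge\frac1{Cn}.$$

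For a maximizing $\pi$, the expected decrease in (3) is at least $\|f_t-f_\star\|^2/(Cn)$. Iterating proves (4). □

## B Failure below the critical group size

### B.1 Proof of Theorem 4.2(b)

Since $k<k_\star$, for every $A$ there are a finite set $X$ and scalar data $v$ with $\|v\|_{C^\nu(X)}\ge A$ and $\|v\|_{C^\nu(T)}\le1$ for all $|T|\le k$.

A smooth partition of unity gives $\|v\|_{C^\nu(X)}\le C\max_Q\|v\|_{C^\nu(X\cap Q)}$, where $Q$ ranges over cubes of side $1/3$. Apply (1) in a maximizing cube and translate. We obtain at most $k_\star$ points in $[0,1/3]^d$ on which $v$ has norm at least $cA$.

Add points of $[2/3,1]^d$ with value zero until there are $n$ points, and call the resulting set $X$. Multiplying interpolants by a fixed cutoff shows that every subset of size at most $k$ still has norm at most $C$. By (8) and Lemma A.1,

$$\|v\|_{\mathcal H(X)}\ge cA,\qquad\|v\|_{\mathcal H(T)}\le C\quad(|T|\le k).$$

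Take the targets $v/\|v\|_{\mathcal H(X)}$, with $A$ large. Then $\|f_\star\|=1$ and $\|\Pi_Tf_\star\|\le\eta$ for all $|T|\le k$. Each increment of a $k$-example method therefore satisfies $\langle f_\star,f_{j+1}-f_j\rangle\le\eta\|f_{j+1}-f_j\|$. Since $\|f_t-f_\star\|\ge\langle f_\star,f_\star-f_t\rangle$, summing proves (5). □

**Remark B.1.** Suppose that a fixed rule subtracts $G(f-f_\star)$ at each step, where the operators $G$ are independent and identically distributed, and $0\preceq G\preceq\Lambda\Pi_T$ for some random $T$ with $|T|\le k$. On the inputs above, $\langle f_\star,\mathbb E[G]f_\star\rangle\le\Lambda\eta^2$. Thus $\mathbb E[G]$ has an eigenvalue $\lambda\le\Lambda\eta^2$ on $\mathcal V_X$. If the targets $y$ are the values of its eigenfunction, the mean residual after $t$ steps is $-(1-\lambda)^ty$. Convergence is then slow in every norm.

### B.2 Proof of Corollary 4.3

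The upper bound and the value for $m=1$ are stated in (W2). Exponential lower bounds through nested degenerate configurations are due to Brudnyi and Shvartsman in that case. We give a direct construction for all $m$ that also tracks the separation.

Let $X$ be a finite subset of the unit ball of $\mathbb R^j$, with $0\in X$ and $|X|\ge2$, and let $a>0$. Call $(X,a)$ *$\eta$-critical* if the data $a\mathbf 1_{\{0\}}$ have $C^\nu$ norm at least $1/\eta$ on $X$, and at most $\eta$ on every proper subset. In particular, $a\le\eta$.

We claim that, for all small $\eta$, there is an $\eta$-critical pair with $(m+2)(m+1)^{j-1}$ points and pairwise distances at least $\eta^{C}$. Put $\mu=m+\alpha/2$, and let $h$ be small.

**One dimension.** Take $X=\{0,h,\dots,(m+1)h\}$ and $a=h^\mu$. The difference of order $m+1$ of an interpolant $G$ equals $\pm a$ and is at most $Ch^\nu\|G\|_{C^\nu}$ in absolute value. The norm on $X$ is therefore at least $ch^{-\alpha/2}$. On a proper subset, the Lagrange polynomial multiplied by $\chi$ has norm at most $Cah^{-m}=Ch^{\alpha/2}$. The pair is $Ch^{\alpha/2}$-critical. When $m=0$, the same two points work in every dimension.

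**Adding a dimension.** Let $m\ge1$, and let $(X,a)$ be $\eta$-critical in $\mathbb R^j$ with $\eta=h^{\nu/\alpha}$. Write points of $\mathbb R^{j+1}$ as $(x,z)$, and put $c_l=(4l,0,\dots,0)\in\mathbb R^j$. Form $m+1$ copies of $X$, lifting the origin of each:

$$X'=\bigcup_{l=0}^m\Big(\{(c_l+x,0):x\in X\setminus\{0\}\}\cup\{(c_l,a)\}\Big).$$

Let $v$ equal $a$ at $(c_0,a)$ and zero elsewhere. We examine the data $h^\mu v(\cdot/h)$ on $hX'$.

*Proper subsets.* Delete a point from copy $l$, and delete the corresponding point from $X$. On the remaining points of $X$, the data $a\mathbf 1_{\{0\}}$ have an interpolant $g$ of norm at most $C\eta$, supported in $\{|x|\le2\}$. Let $p$ be the polynomial of degree at most $m-1$ with $p(4i)=\mathbf 1_{i=0}$ for $i\in\{0,\dots,m\}\setminus\{l\}$. Writing $x^{(1)}$ for the first coordinate, the function

$$z\,p(x^{(1)})+\big(\mathbf 1_{l=0}-p(4l)\big)\,g(x-c_l)$$

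interpolates $v$ on the remaining points of $X'$. Its first term is a polynomial of degree at most $m$. After rescaling and multiplying by $\chi$, the norm is at most $Ch^{\mu-m}+C\eta h^{\mu-\nu}\le Ch^{\alpha/2}$.

*The whole set.* Suppose that the rescaled data have an interpolant of norm $B$. Undoing the scaling gives an interpolant $G$ of $v$ with $\|G\|_{C^\nu}\le A:=Bh^{-\mu}$. Its derivatives of order $m$ have Hölder seminorm at most $Bh^{\alpha/2}$.

The function $G(c_l+\cdot,0)$ vanishes on $X\setminus\{0\}$, so criticality gives $|G(c_l,0)|\le A\eta a$. Apply the mean value theorem between $(c_l,0)$ and $(c_l,a)$, and then use the $\alpha$-Hölder continuity of $\partial_zG$ together with $a\le\eta$. This gives

$$|\partial_zG(c_l,0)-\mathbf 1_{l=0}|\le CA\eta^\alpha=CBh^{\alpha/2}.$$

The difference of order $m$ of the sequence $\mathbf 1_{l=0}$ is $\pm1$. That of $\partial_zG(c_l,0)$ is $O(Bh^{\alpha/2})$, by the seminorm bound on $\partial_1^{m-1}\partial_zG$. Hence $B\ge ch^{-\alpha/2}$.

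After a translation, $(hX',h^\mu a)$ is $Ch^{\alpha/2}$-critical. Its pairwise distances are at least a fixed power of $h$, which proves the claim.

Critical pairs violate (1) for every $k<(m+2)(m+1)^{d-1}$, giving the lower bound on $k_\star$. Finally, move a critical pair into $\Omega$ by a fixed dilation and translation. The argument of Appendix B.1 gives $\|\Pi_Tf_\star\|\le C\eta^2$ for all proper subsets $T$, at separation at least $c\eta^C$. This proves the last assertion. □

## C Constructing the groups

By Proposition A.2, it suffices to compute a short norming family. Fefferman (2009b) constructs such families for integer smoothness. We adapt the refinement idea of Fefferman & Klartag (2009), using a graph with short paths so that (W2) can be applied without reopening its proof.

For $n\ge2$ points in fixed dimension, Solomon (2013) constructs in $O(n\log n)$ time a graph with $O(n\log^*n)$ edges, in which any two points $x,y$ are joined by a path with at most four edges and total length at most $2|x-y|$. Fix such a graph on $X$.

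For $x\in X$ and $T\subset X$, define

$$\sigma(x\mid T)=\{J_xU:\ \|U\|_{H^s}\le1,\ U=0\text{ on }T\}.$$

This is a centered, possibly degenerate ellipsoid in a space of dimension $D=\binom{m+d}{d}$. Its matrix is the conditional covariance of the jet at $x$ given the values on $T$, under the Matérn kernel that reproduces $H^s$. For bounded $|T|$, it can be computed in $O(1)$ operations.

**Lemma C.1.** *From $N$ centered ellipsoids in $\mathbb R^D$, one can select at most $2D$, in $O(N)$ operations, whose intersection lies in the $C$-fold dilate of each of the $N$.*

*Proof.* Write ellipsoid $i$ as $\{P\in\mathcal L_i:\sum_j\lambda_{ij}(P)^2\le1\}$, with a subspace $\mathcal L_i$ and at most $D$ linear functionals. Select at most $D$ ellipsoids whose subspaces intersect in $\mathcal L=\bigcap_i\mathcal L_i$.

Run Gram–Schmidt on the functionals restricted to $\mathcal L$, always pivoting on the largest remainder. This selects at most $D$ functionals. By back substitution, every restricted functional is a combination of these with coefficients bounded by $2^D$. Select their ellipsoids as well. A point in all selected ellipsoids lies in $\mathcal L$ and satisfies $|\lambda_{ij}(P)|\le D2^D$ for all $i,j$. □

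**Proof of Theorem 4.5.**

*Construction.* Set $N_0(x)=\{x\}$. For $\ell=0,\dots,4k-1$, apply Lemma C.1 to the ellipsoids $\sigma(x\mid N_\ell(y))$, as $y$ ranges over the neighbors of $x$. Let $N_{\ell+1}(x)$ consist of $x$ and the sets $N_\ell(y)$ of the selected neighbors. These sets have bounded size, and

$$\sigma(x\mid N_{\ell+1}(x))\subset C\,\sigma(x\mid N_\ell(y))\quad\text{for every neighbor }y\text{ of }x.\tag{11}$$

A *block* is a set $N_{\ell+1}(x)\cup N_\ell(y)$ with $x,y$ adjacent and $\ell<4k$. List all subsets of blocks that have at most $k$ points. The list has $O(n\log^*n)$ members and is computed in $O(n\log n)$ operations.

To prove that it is norming, let $v$ be scalar data with $C^\nu$ norm at most one on every listed group. By (1) and Lemma A.1, each block has an interpolant of $H^s$ norm at most $C$.

*Crossing an edge.* Let $x,y$ be adjacent, and suppose that $F$ interpolates $v$ on $N_{\ell+1}(x)$. Let $G$ be the interpolant on the block $N_{\ell+1}(x)\cup N_\ell(y)$. The function $F-G$ vanishes on $N_{\ell+1}(x)$. By (11), there is a $U$ that vanishes on $N_\ell(y)$, with $J_xU=J_x(F-G)$ and $\|U\|_{H^s}\le C\|F-G\|_{H^s}$. Then $F'=G+U$ satisfies

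$$F'=v\text{ on }N_\ell(y),\qquad J_xF'=J_xF,\qquad\|F'\|_{H^s}\le C(1+\|F\|_{H^s}).$$

The Sobolev embedding and Taylor's theorem, applied to $F'$, give

$$|\partial^\beta(J_xF-J_yF')(x)|\le C\|F'\|_{H^s}|x-y|^{\nu-|\beta|}\qquad(|\beta|\le m).\tag{12}$$

*An arbitrary group.* Let $T\subset X$ have at most $k$ points. Root a Euclidean minimum spanning tree of $T$ at a point $x_0$, and replace each tree edge by its path in the graph. The set $N_{4k}(x_0)$ lies in a block, so it has an interpolant of bounded norm. Starting from this interpolant, cross edges away from the root, lowering the level by one at each crossing. No branch needs more than $4k$ crossings. Each $z\in T$ thus receives a function $F_z$ with $F_z(z)=v(z)$, and all functions produced have bounded norm. Put $P_z=J_zF_z$.

For $z,z'\in T$, every edge on the tree path between them has length at most $|z-z'|$, by minimality of the tree. The corresponding graph path has at most $4k$ edges, each of length at most $2|z-z'|$. Re-expand each polynomial in (12) about $z$ and sum along this path. We obtain

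$$|\partial^\beta(P_z-P_{z'})(z)|\le C|z-z'|^{\nu-|\beta|}.$$

Also $|\partial^\beta P_z(z)|\le C$. By (W1), $\|v\|_{C^\nu(T)}\le C$. Since $T$ was arbitrary, (1) gives $\|v\|_{C^\nu(X)}\le C$. The list is norming, and Proposition A.2 proves both convergence claims.

*Cost.* The greedy rule needs $O(n\log(1/\varepsilon))$ updates. Each one scans the list in $O(qn\log^*n)$ operations and refreshes all residuals in $O(qn)$ operations. □

## D Rollout error

**Proof of Corollary 4.6.**

*Upper bound.* Since $f_\star=\Pi_X\Psi$, the function $g=\Psi-f_\star$ vanishes on $X$ and satisfies $\|g\|_{C^\nu}\le C\|\Psi\|$ after extension to $\mathbb R^d$.

We use local polynomial reproduction (Wendland, 2005, Theorem 3.14). For $h\le c$ and every $x\in\Omega$, there are weights $w_i$ with $\sum_i|w_i|\le C$, supported on inputs within $Ch$ of $x$, such that $\sum_iw_iP(x_i)=P(x)$ for all polynomials $P$ of degree at most $m$. Taking $P=J_xg$ gives

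$$|g(x)|=\Big|\sum_iw_i\big(J_xg-g\big)(x_i)\Big|\le Ch^\nu\|\Psi\|.$$

For $h>c$, this bound is immediate. By (4), $\mathbb E\sup|f_t-f_\star|\le Ce^{-t/(Cn)}\|\Psi\|$. Projection onto $\Omega$ is nonexpansive, so

$$|\widehat z_{j+1}-z_{j+1}|\le L|\widehat z_j-z_j|+\sup|f_t-\Psi|.$$

Iterating proves (7).

*Lower bound.* Let $u=\delta^\nu\chi((\cdot-x)/\delta)$, so that $\|u\|\le C$, and take $\Psi=(u,0,\dots,0)$. There are at least $c\delta^{-d}$ centers $x\in[1/3,2/3]^d$ that give disjoint supports. Choose one whose support has sampling probability at most $C\delta^d$.

Let $a$ be the step size, and let $\Sigma=\mathbb E[K(\cdot,x_I)\otimes K(\cdot,x_I)]$ for a sampled example $I$. The mean iterate of supervised SGD is $\bar f_t=(\mathrm{Id}-(\mathrm{Id}-a\Sigma)^t)u$. The spectrum of $a\Sigma$ lies in $[0,2]$, where $(1-(1-\lambda)^t)^2\le2t\lambda$. Therefore

$$\|\bar f_t\|^2\le2ta\,\mathbb E[u(x_I)^2]\le Ct\delta^{2\nu+d}.$$

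Consider the difference of order $m+1$ that starts at $x$ and has step $2\delta$ along a coordinate axis. For $u$ it equals $\pm\delta^\nu$. For $\bar f_t$ it is at most $C\delta^\nu\|\bar f_t\|$ in absolute value. Taking $\delta=c\,t^{-1/(2\nu+d)}$ with $c$ small gives $\sup|u-\bar f_t|\ge c'\delta^\nu$. Jensen's inequality gives the same lower bound for the expected uniform error. □
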